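# Viscosity iterations whose weights do not sum to one: the sharp variation exponent for split convex minimization between Hilbert and Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Mann and viscosity iterations in a Hilbert space when the total $m_n$ of the weights differs from one. For convex minimization, the defects $m_n-1$ need not be summable or small relative to the viscosity parameters. It suffices that the partial sums of $\log m_n$ have finite $p$-variation for some $p<2$. Convergence is then weak if the viscosity parameters are summable, and strong if they tend to zero and are not summable.

The result covers consistent finite families of split convex minimization problems between a Hilbert space and a uniformly convex and uniformly smooth Banach space. The operator weights must stay away from zero, and the self-adaptive stepsizes must be bounded. Type-one demicontractive constraints may be added if they satisfy a global linear error bound. Infinite-dimensional examples show that the theorem fails for $p=2$, and that for monotone inclusions it fails for every $p>1$.

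**MSC:** 47H09; 47J25; 90C25; 26A45

**Keywords:** Viscosity method; Unnormalized weights; Split convex minimization; Metric resolvent; $p$-variation; Young's inequality

## 1 Introduction

Let $H$ be a real Hilbert space. A common fixed point of mappings $T^1,\dots,T^N$ on $H$ is often approximated by the averaging process
$$x_{n+1}=a_n^0x_n+\sum_{l=1}^N a_n^lT^lx_n,\qquad \sum_{l=0}^Na_n^l=1. \tag{1.1}$$
Chidume and Ezeora [4] used such a process for multivalued strictly pseudocontractive mappings. In the viscosity method of Moudafi [15], a small weight is also given to a contraction in order to obtain strong convergence.

Takahashi and Yao [17] studied split problems in which the linear operator maps $H$ into a Banach space $E$. Izuchukwu, Isiogugu and Okeke [12] gave a viscosity method for finite families of split variational inclusions in that setting. They applied it to the following problem: find $x^*\in\bigcap_{k=1}^KF(S^k)$ such that
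$$x^*\in\operatorname{argmin}_H(F^j+G_1^j)\quad(1\le j\le J),\qquad A^ix^*\in\operatorname{argmin}_EG_2^i\quad(1\le i\le I). \tag{1.2}$$
Here the functions are convex, the operators $A^i:H\to E$ are bounded and linear, and $F(S^k)$ is the fixed point set of a multivalued demicontractive mapping.

In [12, Remark 1.4] it is asked whether the normalization in (1.1) can be avoided. The solution offered there is to choose numbers $\alpha^l\in(0,1)$ and to use the weights
$$\alpha^1,\quad \alpha^2(1-\alpha^1),\quad\dots,\quad \alpha^N\prod_{l<N}(1-\alpha^l),\quad \prod_{l\le N}(1-\alpha^l). \tag{1.3}$$

**Remark 1.1** The sum of the parameters $\alpha^l$ is unrestricted, but the weights (1.3) still add up to one [12, Lemma 2.7]. Thus [12] does not treat an iteration that is actually unnormalized.

The closest result we know for such iterations is due to Kanzow and Shehu. We quote its error-free form.

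**Theorem 1.2** ([13]) *Let $T:H\to H$ be nonexpansive with a fixed point. Let $a_n,b_n\ge0$ satisfy $a_n+b_n\le1$, $\sum a_nb_n=\infty$ and $\sum(1-a_n-b_n)<\infty$. Then $x_{n+1}=a_nx_n+b_nTx_n$ converges weakly to a fixed point of $T$.*

A Halpern version is also given in [13]. Dumitru and Leuştean [8, 9] recently obtained quantitative results for that version, again with a summable defect. Defects that are negligible relative to the viscosity parameter can be handled by the lemma of Xu [18]. These arguments use only the size of the defect, which suggests the following question.

**Question** If the total weight is sometimes above one and sometimes below one, how far can the excesses and the deficits cancel?

To make this precise, consider
$$x_{n+1}=b_nf_n(x_n)+a_n^0x_n+\sum_{l=1}^Na_n^lT_n^lx_n, \tag{1.4}$$
with contractions $f_n$ and nonnegative weights. Put
$$m_n=b_n+\sum_{l=0}^Na_n^l>0,\qquad \beta_n=\frac{b_n}{m_n},\qquad r_n=\sum_{k<n}\log m_k.$$
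We call an interval of integers $[s,t]$ a *window* if $\sum_{n=s}^{t-1}\beta_n\le1$. Let $V_p(r;s,t)$ be the $p$-variation of $r$ on $[s,t]$, as defined in Sect. 2. Our condition is
$$\lim_{s\to\infty}\ \sup\{V_p(r;s,t): [s,t]\text{ is a window}\}=0. \tag{$\mathrm V_p$}$$
It holds whenever $r$ has finite $p$-variation. Summable defects and defects of order $o(\beta_n)$ both satisfy $(\mathrm V_1)$.

We answer the question as follows.

1. For consistent convex minimization problems, $(\mathrm V_p)$ with any $p<2$ can replace the normalization (Theorems 3.2 and 4.2). We assume operator weights bounded away from zero, bounded stepsizes, and an error bound for each $S^k$ that is present. For instance, $b_n=1/(n+1)$ may be combined with $m_n=1\pm(n+1)^{-a}$, where $a>1/2$, for alternating signs and for almost every choice of signs.
2. The exponent $p=2$ is not admissible in infinite dimensions, even for the gradient method applied to one smooth convex function (Theorem 5.1(b)).
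3. For monotone inclusions in infinite dimensions, no exponent $p>1$ is admissible, even for one affine operator (Theorem 5.1(a)).

Hence the inclusion and minimization problems, which obey the same theorem in [12], behave differently once the normalization is removed.

The main difficulty is that proximal iterates need not converge in norm [10]. They may therefore have infinite $q$-variation for every $q$, even when $m_n\equiv1$. We prove instead that their scalar projections have controlled $q$-variation for every $q>2$ (Lemma 2.6), and then apply Young's inequality [19].

Several ingredients have earlier sources. Signals of finite $p$-variation were used for finite-dimensional sweeping processes in [3]. Comparing an orbit with its own points of lower level comes from the theory of self-contracted curves [7, 14]. The passage from jump estimates to $q$-variation is familiar from martingale theory [16]. Our subdivision into pieces of small mass resembles the argument of Christ and Kiselev [5].

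## 2 Preliminaries

For a real sequence $h$, a set of indices $\mathcal N$ and $1\le p<\infty$, let
$$V_p(h;\mathcal N)=\sup\Big(\sum_{i}|h_{n_i}-h_{n_{i-1}}|^p\Big)^{1/p},$$
where the supremum is over finite increasing sequences in $\mathcal N$. We write $V_p(h;s,t)$ if $\mathcal N=[s,t]$, and $\Delta h_n=h_{n+1}-h_n$. This seminorm is nonincreasing in $p$. For $s\le u\le t$,
$$V_p(h;s,u)^p+V_p(h;u,t)^p\le V_p(h;s,t)^p,\qquad V_p(h;s,t)\le V_p(h;s,u)+V_p(h;u,t).$$

By the first inequality, $V_p(r;\mathbb N)<\infty$ implies $(\mathrm V_p)$ for every choice of $\{\beta_n\}$. Also, $(\mathrm V_p)$ implies $m_n\to1$, because $[n,n+1]$ is a window.

For $p\le2$, one may replace $r_n$ by $\tilde r_n=\sum_{k<n}(m_k-1)$ in $(\mathrm V_p)$. Indeed, if either sequence has $p$-variation $V\le1/2$ on an interval, then $r-\tilde r$ has $1$-variation at most $V^2$ there.

**Definition 2.1** Let $\Phi:H\to[0,\infty)$ be convex and continuous, with $\Omega:=\Phi^{-1}(0)\neq\emptyset$. A sequence of mappings $U_n:H\to H$ is *of descent type* for $\Phi$ if there are $c_0,C_0>0$ such that, for all $n$, all $x,z\in H$ and all $x^*\in\Omega$,
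$$\|U_nx-x^*\|^2\le\|x-x^*\|^2-c_0\Phi(x), \tag{D1}$$
$$\|U_nx-z\|^2\le\|x-z\|^2+C_0\big(\Phi(x)+\Phi(z)\big). \tag{D2}$$

Taking $z=x$ in (D2), and expanding the square in (D2), we obtain respectively
$$\|x-U_nx\|^2\le2C_0\Phi(x),\qquad \langle x-U_nx,z-x\rangle\le C_0\Phi(x)\ \text{ if }\Phi(z)\le\Phi(x). \tag{2.1}$$

**Lemma 2.2** (Young [19]) *If $p,q\ge1$ and $1/p+1/q>1$, there is a constant $C_{p,q}$ such that all real sequences $h,\rho$ satisfy*
$$\Big|\sum_{n=s}^{t-1}(h_n-h_s)\Delta\rho_n\Big|\le C_{p,q}V_q(h;s,t)V_p(\rho;s,t).$$

**Lemma 2.3** (Opial; see [2]) *Let $\emptyset\ne\Omega\subset H$. Suppose that $\|x_n-x^*\|$ converges for every $x^*\in\Omega$ and that all weak sequential cluster points of $\{x_n\}$ lie in $\Omega$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.4** ([16]) *Let $1\le p<2$. A real martingale $M$ with $\sum\mathbb E|\Delta M_n|^p<\infty$ has finite $p$-variation almost surely.*

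**Lemma 2.5** *If $\mathcal N=\{s=n_0<\dots<n_k=t\}$, then*
$$V_q(h;s,t)\le3V_q(h;\mathcal N)+3\Big(\sum_{j=1}^kV_q(h;n_{j-1},n_j)^q\Big)^{1/q}.$$

*Proof* Cut each interval of a partition at its first and last points in $\mathcal N$, if it has any. This gives at most three parts. Each part lies in some $[n_{j-1},n_j]$ or has both ends in $\mathcal N$, and the parts do not overlap. Now use $|a+b+c|^q\le3^{q-1}(|a|^q+|b|^q+|c|^q)$. □

The next lemma is our main tool. No monotonicity is required of the levels $\ell_n$.

**Lemma 2.6** *Let $1\le p<2<q$ with $1/p+1/q>1$. For $n$ in a finite interval $[a,b]$, let $x_n\in H$ with $\|x_n\|\le B$, let $\rho_n\in[\frac12,2]$, and let $\ell_n\in\mathbb R$. For $a\le n<b$, put $g_n=\rho_nx_n-\rho_{n+1}x_{n+1}$, and suppose that*
$$\|g_n\|^2\le\omega_n,\qquad \langle g_n,x_k-x_n\rangle\le\omega_n\quad\text{whenever }\ell_k\le\ell_n. \tag{2.2}$$
*Then*
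$$\sup_{\|v\|\le1}V_q(\langle v,\rho x\rangle;a,b)\le C\Big(B+BV_p(\rho;a,b)+\Big(\sum_{n=a}^{b-1}\omega_n\Big)^{1/2}\Big),$$
*where $C$ depends only on $p$ and $q$.*

*Proof* By scaling, assume that $B=1$. The letter $C$ denotes constants depending only on $p,q$. To each interval $[s,t]\subset[a,b]$ we attach the quantities
$$W=\sup_{\|v\|\le1}V_q(\langle v,\rho x\rangle;s,t),\qquad D=\operatorname{diam}\{x_s,\dots,x_t\},$$
$$\sigma^2=V_p(\rho;s,t)^2+\sum_{n=s}^{t-1}\omega_n,\qquad \Lambda^2=D^2+W\sigma+\sigma^2.$$
All four increase with the interval. Since $p\le2$, the quantity $\sigma^2$ is superadditive over adjacent intervals.

*Step 1. An energy estimate.* Let $z=x_k$, where $\ell_k\le\ell_n$ for all $s\le n<t$. We claim that
$$\|x_t-z\|^2+\sum_{n=s}^{t-1}|\langle g_n,x_n-z\rangle|\le C\big(\|x_s-z\|^2+W\sigma+\sigma^2\big). \tag{2.3}$$
Put $Y_n=\rho_n(x_n-z)$. Then $Y_{n+1}=Y_n-g_n-\Delta\rho_nz$. Squaring and summing over $s\le n<t$ gives
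$$\|Y_t\|^2+2\sum\rho_n\langle g_n,x_n-z\rangle=\|Y_s\|^2-2\sum\langle z,Y_n\rangle\Delta\rho_n+\sum\|g_n+\Delta\rho_nz\|^2.$$
The last sum is at most $2\sigma^2$. Since $V_q(\langle z,Y\rangle;s,t)\le W+\sigma$, Lemma 2.2 gives
$$\Big|\sum\langle z,Y_n\rangle\Delta\rho_n\Big|\le\|Y_s\|\sigma+C(W+\sigma)\sigma.$$
Finally, (2.2) gives $|\langle g_n,x_n-z\rangle|\le\langle g_n,x_n-z\rangle+2\omega_n$. This proves (2.3).

*Step 2. Variation along records.* Call $k\in[s,t]$ a *record* if $\ell_k\le\ell_n$ for all $s\le n\le k$. Let $\mathcal R(s,t)$ consist of the records together with $t$. We claim that
$$V_q(\langle v,\rho x\rangle;\mathcal R(s,t))\le C\Lambda\qquad(\|v\|\le1). \tag{2.4}$$

Take records $s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N$ and signs $\varepsilon_j=\pm1$. Put
$$Z_j=-\sum_{n=s_j}^{t_j-1}g_n=\rho_{t_j}(x_{t_j}-x_{s_j})+(\rho_{t_j}-\rho_{s_j})x_{s_j},\qquad S_j=\sum_{i\le j}\varepsilon_iZ_i.$$
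Then $\|Z_j\|\le2D+\sigma\le3\Lambda$. Estimate (2.3) applies on $[s,s_j]$ with both $z=x_{s_j}$ and $z=x_{t_j}$. Hence
$$|\langle S_{j-1},x_{t_j}-x_{s_j}\rangle|\le\sum_{n=s}^{s_j-1}\big(|\langle g_n,x_n-x_{s_j}\rangle|+|\langle g_n,x_n-x_{t_j}\rangle|\big)\le C\Lambda^2.$$
It follows that
$$\|S_j\|^2\le\|S_{j-1}\|^2+C\Lambda^2+2\|S_{j-1}\|\,|\rho_{t_j}-\rho_{s_j}|.$$
By the Cauchy–Schwarz inequality, $S=\max_j\|S_j\|$ satisfies $S^2\le CN\Lambda^2+2S\sqrt N\sigma$. Thus $S\le C\sqrt N\Lambda$. A suitable choice of signs now gives
$$\sum_{j=1}^N|\langle v,Z_j\rangle|\le C\sqrt N\Lambda.$$

So, along any increasing sequence of records, the $N$th largest absolute increment of $\langle v,\rho x\rangle$ is at most $C\Lambda/\sqrt N$. An increment ending at $t$ is at most $3\Lambda$. Since $\sum N^{-q/2}<\infty$, we obtain (2.4).

*Step 3. Variation between records.* Call $[s,t]$ *based* if $\ell_s\le\ell_n$ for all $s\le n<t$. The interval between two consecutive elements of any set $\mathcal R(s,t)$ is based. Let $\Theta\ge1$ be the least number such that $W\le\Theta\sigma$ on every based subinterval of $[a,b]$. It is finite, because $W\le\sum\|g_n\|\le\sqrt{b-a}\,\sigma$.

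Fix an integer $M$ with $M^{1/q-1/2}\le1/12$. Consider any interval $[s,t]$, and write $\sigma=\sigma(s,t)$. Starting from $u=s$, take the largest $u'\le t$ with $\sigma(u,u')^2\le\sigma^2/M$. If $u'<t$, cut at $u'$ and $u'+1$, and restart from $u'+1$. By superadditivity there are fewer than $M$ restarts. Thus $[s,t]$ is divided into at most $2M$ pieces, each of which has length one or satisfies $\sigma(\text{piece})^2\le\sigma^2/M$.

Let $\mathcal N$ be the union of the sets $\mathcal R$ of these pieces. By (2.4),
$$V_q(\langle v,\rho x\rangle;\mathcal N)\le2MC\Lambda.$$
An interval $Q$ between consecutive points of $\mathcal N$ is of one of two kinds. Either it has length one, so that $W(Q)\le\sigma(Q)$, or it is based and $\sigma(Q)^2\le\sigma^2/M$. Since $\sum_Q\sigma(Q)^2\le\sigma^2$ and $q>2$,
$$\Big(\sum_QW(Q)^q\Big)^{1/q}\le\sigma+\Theta M^{1/q-1/2}\sigma.$$
Lemma 2.5 gives $W\le C\Lambda+\frac14\Theta\sigma$. We use $\Lambda\le D+\sigma+\sqrt{W\sigma}$ and absorb $W/2$ into the left side. This yields, on every interval,
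$$W\le C(D+\sigma)+\tfrac12\Theta\sigma. \tag{2.5}$$

If $[s,t]$ is based, apply (2.3) with $z=x_s$ to its initial subintervals. We get $D^2\le C(W\sigma+\sigma^2)\le C\Theta\sigma^2$. By (2.5) and the minimality of $\Theta$,
$$\Theta\le\max\{1,\ C\sqrt\Theta+\Theta/2\}.$$
Hence $\Theta\le C$. The lemma follows from (2.5) on $[a,b]$, where $D\le2$. □

## 3 Main results

After factoring out the total weight, (1.4) takes the form
$$z_n=\beta_nf_n(x_n)+(1-\beta_n)U_nx_n,\qquad x_{n+1}=m_nz_n. \tag{3.1}$$
We work under the following assumptions.

- **(A1)** $\{U_n\}$ is of descent type for $\Phi$, and $\Omega=\Phi^{-1}(0)$.
- **(A2)** The mappings $f_n:H\to H$ are contractions with a common constant $\kappa<1$, and they converge pointwise to $f$.
- **(A3)** $\beta_n\in[0,1]$ and $\beta_n\to0$.
- **(A4)** $m_n>0$, and $(\mathrm V_p)$ holds for some $p\in[1,2)$.

The proofs use (D1) and (D2) for $U_n$ only at the point $x=x_n$.

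**Lemma 3.1** *Assume (A1)–(A4), and let $x_1\in H$. Then the sequence (3.1) is bounded. Moreover, fix $x^*\in\Omega$, and put*
$$d_n=\|x_n-x^*\|,\qquad \xi_n=\langle f_n(x^*)-x^*,z_n-x^*\rangle,\qquad \chi=\frac{1-\kappa}2.$$
*There are $C$ and $s_0$ such that, for every window $[s,t]$ with $s\ge s_0$,*
$$e^{-2V}d_t^2+\frac{c_0}{32}\sum_{n=s}^{t-1}\Phi(x_n)\le \exp\Big(-\chi\sum_{n=s}^{t-1}\beta_n\Big)d_s^2+8\sum_{n=s}^{t-1}\beta_n\xi_n^++CVB, \tag{3.2}$$
*where $V=V_p(r;s,t)$ and $B=1+\max_{s\le n\le t}d_n$.*

*Proof* Choose $q>2$ with $1/p+1/q>1$. Choose $s_0$ so that $\beta_n\le1/2$ for $n\ge s_0$, and $V\le1/2$ on all windows with $s\ge s_0$. The constants below do not depend on the window. Put
$$\rho_n=e^{r_s-r_n},\qquad \Sigma=\sum_{n=s}^{t-1}\Phi(x_n).$$
On $[s,t]$ we have $\rho_n\in[e^{-V},e^V]\subset[\frac12,2]$ and $V_p(\rho;s,t)\le2V$. Since $\rho_{n+1}x_{n+1}=\rho_nz_n$,
$$g_n:=\rho_nx_n-\rho_{n+1}x_{n+1}=\rho_n\big[(1-\beta_n)(x_n-U_nx_n)+\beta_n(x_n-f_n(x_n))\big].$$
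The quantities $\|x_n\|$, $\|x_n-f_n(x_n)\|$ and $|\xi_n|$ are at most $CB$. By (2.1), condition (2.2) holds with
$$\ell_n=\Phi(x_n),\qquad \omega_n=C\big(\Phi(x_n)+\beta_nB^2\big).$$
With $Y_n=\rho_n(x_n-x^*)$, Lemma 2.6 therefore gives
$$V_q(\langle v,Y\rangle;s,t)\le C\|v\|\,(B+\sqrt\Sigma)\qquad(v\in H). \tag{3.3}$$

We have $Y_{n+1}=\rho_n(z_n-x^*)-\Delta\rho_nx^*$ and $\rho_n(z_n-x^*)=Y_n-g_n$. Hence
$$\|Y_{n+1}\|^2=\rho_n^2\|z_n-x^*\|^2+e_n,\qquad e_n=-2\Delta\rho_n\langle x^*,Y_n-g_n\rangle+(\Delta\rho_n)^2\|x^*\|^2.$$
Apply Lemma 2.2 and (3.3) to the terms containing $Y_n$, and the Cauchy–Schwarz inequality to those containing $g_n$. This gives
$$\Big|\sum_{n=u}^{t-1}e_n\Big|\le CV(B+\sqrt\Sigma)\qquad(s\le u<t). \tag{3.4}$$

Next, by the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, convexity and (D1),
$$\begin{aligned}\|z_n-x^*\|^2&\le\|\beta_n(f_n(x_n)-f_n(x^*))+(1-\beta_n)(U_nx_n-x^*)\|^2+2\beta_n\xi_n\\&\le(1-\chi\beta_n)d_n^2-\tfrac{c_0}2\Phi(x_n)+2\beta_n\xi_n.\end{aligned}$$
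Thus
$$\|Y_{n+1}\|^2\le(1-\chi\beta_n)\|Y_n\|^2-\tfrac{c_0}8\Phi(x_n)+8\beta_n\xi_n^++e_n.$$
Multiply by $\pi_n=\prod_{k=n+1}^{t-1}(1-\chi\beta_k)$ and sum. The numbers $\pi_n$ are nondecreasing and lie in $[\frac12,1]$. By Abel summation, the bound (3.4) also holds for $|\sum\pi_ne_n|$. Since $CV\sqrt\Sigma\le\frac{c_0}{32}\Sigma+C'V^2$, we obtain (3.2).

It remains to prove boundedness. Apply (3.2) to $[s,u]$, where $u$ maximizes $d_n$ on $[s,t]$. This gives $(B-1)^2\le C(d_s^2+B)$, and so
$$B\le C(1+d_s). \tag{3.5}$$
If $\sum\beta_n<\infty$, then every $[s,t]$ with $s$ large is a window, and we are done. Otherwise, choose $s_0=t_0<t_1<\cdots$ with
$$\tfrac12\le\sum_{n=t_k}^{t_{k+1}-1}\beta_n\le1. \tag{3.6}$$
On these windows $2V\le\chi/4$ for large $k$. Then (3.2) and (3.5) give
$$d_{t_{k+1}}^2\le e^{-\chi/4}d_{t_k}^2+C(1+d_{t_k}).$$
Hence $\{d_{t_k}\}$ is bounded, and by (3.5) so is $\{x_n\}$. □

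**Theorem 3.2** *Assume (A1)–(A4), and let $\{x_n\}$ be generated by (3.1) from any $x_1\in H$.*

(i) *If $\sum\beta_n<\infty$, then $\{x_n\}$ converges weakly to a point of $\Omega$. Moreover, $\{\langle v,x_n\rangle\}$ has finite $q$-variation for all $v\in H$ and $q>2$.*

(ii) *If $\sum\beta_n=\infty$, then $\{x_n\}$ converges strongly to the unique point $x^*$ with $x^*=P_\Omega f(x^*)$.*

*Proof* By Lemma 3.1, for each $x^*\in\Omega$ the quantities $B$, $|\xi_n|$ and $\sum_{n=s}^{t-1}\Phi(x_n)$ are bounded uniformly over the windows with $s\ge s_0$.

*Case 1.* Suppose that $\sum\beta_n<\infty$. Then $\sum\Phi(x_n)<\infty$. As $\Phi$ is weakly lower semicontinuous, all weak cluster points lie in $\Omega$. For each $x^*\in\Omega$, (3.2) gives
$$\limsup_{t\to\infty}d_t^2\le d_s^2+o(1)\qquad(s\to\infty).$$
Hence $\{d_n\}$ converges, and Lemma 2.3 applies.

Now fix a large $s$. By (3.3), $\langle v,Y_n\rangle$ has finite $q$-variation on $[s,\infty)$ for all $q>2$ close to $2$, and therefore for all $q>2$. The sequence $1/\rho_n$ also has finite $q$-variation. So does their product $\langle v,x_n-x^*\rangle$.

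*Case 2.* Suppose that $\sum\beta_n=\infty$, and let $x^*$ be the fixed point of the contraction $P_\Omega f$. We claim that for each $\varepsilon>0$ there is $C_\varepsilon>0$ such that
$$\xi_n\le\varepsilon+C_\varepsilon\Phi(x_n)\quad\text{for all large }n. \tag{3.7}$$
If not, there is a subsequence with $\xi_{n_j}>\varepsilon+j\Phi(x_{n_j})$. Then $\Phi(x_{n_j})\to0$, so $z_{n_j}-x_{n_j}\to0$ by (2.1). Passing to a further subsequence, $x_{n_j}\rightharpoonup\bar x\in\Omega$. Consequently
$$\xi_{n_j}\to\langle f(x^*)-x^*,\bar x-x^*\rangle\le0,$$
which is a contradiction.

By (3.7), on every sufficiently late window,
$$\sum_{n=s}^{t-1}\beta_n\xi_n^+\le\varepsilon+CC_\varepsilon\sup_{n\ge s}\beta_n.$$
So the last two terms in (3.2) tend to zero as $s\to\infty$, uniformly over windows. On the windows (3.6) we obtain
$$d_{t_{k+1}}^2\le e^{-\chi/4}d_{t_k}^2+o(1),\qquad \max_{t_k\le t\le t_{k+1}}d_t^2\le e\,d_{t_k}^2+o(1).$$
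Therefore $d_n\to0$. □

**Corollary 3.3** *Assume (A1)–(A3). Let $m_n=1+(-1)^n\delta_n$, where $1>\delta_n\downarrow0$ and $\sum\delta_n^p<\infty$ for some $p\in[1,2)$. Then the conclusions of Theorem 3.2 hold.*

*Proof* We have $|\tilde r_t-\tilde r_s|\le\delta_s$ for $s<t$. Hence $V_p(\tilde r;\mathbb N)^p\le\sum\delta_n^p$. □

**Corollary 3.4** *Let $m_n>0$ be random variables such that $\{m_n-1\}$ is a martingale difference sequence and $\sum\mathbb E|m_n-1|^p<\infty$ for some $p\in[1,2)$. Then, on a single event of probability one, the conclusions of Theorem 3.2 hold for all data satisfying (A1)–(A3).*

*Proof* Apply Lemma 2.4 to $\tilde r$. □

The data in Corollary 3.4 may depend on the whole sequence $\{m_n\}$, including its future. The usual supermartingale argument does not allow this.

**Remark 3.5** For $p=1$, estimate (3.4) follows from the triangle inequality, and Lemma 2.6 is not needed. The proofs of weak and strong convergence then also work for $U_n=U$, where $U$ is any firmly nonexpansive mapping with a fixed point. One takes $\Phi(x)=\|x-Ux\|^2$ and uses the demiclosedness principle in place of weak lower semicontinuity.

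## 4 Application to a finite family of split convex minimization problems

Let $E$ be uniformly convex and uniformly smooth, with normalized duality mapping $J_E$. In problem (1.2), let $G_1^j$ and $G_2^i$ be proper, convex and lower semicontinuous. Let $F^j$ be convex with an $L^j$-Lipschitz gradient, where $L^j>0$. For $\mu>0$, the metric resolvent $T=T_\mu^{\partial G}$ on $E$ is characterized by
$$J_E(y-Ty)\in\mu\,\partial G(Ty).$$

For a mapping $S$ with nonempty proximinal values, let $P_Sx$ be the set of points of $Sx$ nearest to $x$. Let $\mathcal H$ denote the Hausdorff distance. As in [12], $S$ is *type-one $\theta$-demicontractive*, with $0\le\theta<1$, if $F(S)\ne\emptyset$ and
$$\|u-u'\|\le\mathcal H(Sx,Sx'),\qquad \mathcal H^2(Sx,Sw)\le\|x-w\|^2+\theta\,d(x,Sx)^2$$
for all $x,x'\in H$, $u\in P_Sx$, $u'\in P_Sx'$ and $w\in F(S)$. We assume that each $S^k$ has this property. We also assume the error bound
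$$d(x,F(S^k))\le\Gamma\,d(x,S^kx)\qquad(x\in H) \tag{4.1}$$
for some $\Gamma>0$.

We consider the algorithm
$$\begin{cases}R_n^i=A^ix_n-T_{\mu^i}^{\partial G_2^i}A^ix_n,\qquad h_n^i=(A^i)^*J_ER_n^i,\qquad w_n^i=x_n-\gamma_n^ih_n^i,\\[2pt] y_n^j=(\mathrm{Id}+\lambda_n^j\partial G_1^j)^{-1}\big(x_n-\lambda_n^j\nabla F^j(x_n)\big),\qquad u_n^k\in P_{S^k}x_n,\\[2pt] x_{n+1}=b_nf_n(x_n)+a_nx_n+\sum_i\eta_n^iw_n^i+\sum_j\alpha_n^jy_n^j+\sum_k\zeta_n^ku_n^k.\end{cases} \tag{4.2}$$
Here $\mu^i>0$. For some $\epsilon,\bar\gamma>0$, the stepsizes satisfy
$$\epsilon\le\gamma_n^i\le\bar\gamma,\qquad(\gamma_n^i+\epsilon)\|h_n^i\|^2\le2\|R_n^i\|^2,\qquad \epsilon\le\lambda_n^j\le\frac2{L^j}-\epsilon. \tag{4.3}$$
For example, one may take $\gamma_n^i=\min\{1,\|R_n^i\|^2/\|h_n^i\|^2\}$, with $\gamma_n^i=1$ if $h_n^i=0$. This choice does not use $\|A^i\|$.

**Lemma 4.1** *Suppose that (1.2) has a solution and that (4.1) and (4.3) hold. Let $\nu\in(\theta,1)$. Each of the steps*
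$$x_n\mapsto w_n^i,\qquad x_n\mapsto y_n^j,\qquad x_n\mapsto\nu x_n+(1-\nu)u_n^k$$
*satisfies (D1) and (D2) at $x=x_n$, with constants independent of $n$. In each case the associated function $\phi\ge0$ is convex and continuous, and its zero set is the corresponding constraint set in (1.2).*

*Proof* We omit the indices. By subtracting constants, assume that $\min G_2=0$ and $\min(F+G_1)=0$. In each part, $x^*$ is a zero of $\phi$ and $z\in H$ is arbitrary.

(a) *The Banach space step.* Put
$$\phi(x)=\min_{y\in E}\{\mu G_2(y)+\tfrac12\|Ax-y\|^2\}=\mu G_2(TAx)+\tfrac12\|R\|^2.$$
This function is convex and bounded on bounded sets, hence continuous. It vanishes exactly on $A^{-1}(\operatorname{argmin}G_2)$. For $y\in E$,
$$\mu G_2(y)\ge\mu G_2(TAx)+\langle y-TAx,J_ER\rangle,$$
$$\tfrac12\|Az-y\|^2\ge\tfrac12\|R\|^2+\langle Az-y-R,J_ER\rangle.$$
Adding these and minimizing over $y$ gives $\langle h,z-x\rangle\le\phi(z)-\phi(x)$. Also $\gamma\|h\|^2\le2\|R\|^2\le4\phi(x)$. Hence
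$$\|w-z\|^2\le\|x-z\|^2+2\bar\gamma\phi(z)+4\bar\gamma\phi(x),$$
which gives (D2).

The first of the two subgradient inequalities, with $y=Ax^*$, gives $\langle h,x-x^*\rangle\ge\|R\|^2+\mu G_2(TAx)$. Thus, by (4.3),
$$\|x-x^*\|^2-\|w-x^*\|^2\ge2\gamma\mu G_2(TAx)+\frac{2\gamma\epsilon}{\gamma+\epsilon}\|R\|^2\ge2\epsilon\,\phi(x).$$
This is (D1).

(b) *The forward–backward step.* Put $\psi=F+G_1$ and $\phi(x)=\min_w\{\psi(w)+\frac12\|x-w\|^2\}$. Put also $h=x-y$ and $\tau=1-\lambda L/2\ge\epsilon L/2$. For $w\in H$,
$$G_1(y)-G_1(w)\le\langle h/\lambda-\nabla F(x),y-w\rangle,\qquad F(y)-F(w)\le\langle\nabla F(x),y-w\rangle+\tfrac L2\|h\|^2.$$
Adding, we get
$$\langle h,w-x\rangle\le\lambda(\psi(w)-\psi(y))-\tau\|h\|^2. \tag{4.4}$$
Let $w$ attain the minimum that defines $\phi(z)$. Since $\langle h,z-w\rangle\le\frac\tau2\|h\|^2+\frac1{2\tau}\|z-w\|^2$, (4.4) gives
$$\langle h,z-x\rangle+\tfrac\tau2\|h\|^2\le C\phi(z).$$
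The case $z=x$ shows that $\|h\|^2\le C\phi(x)$, and (D2) follows.

With $w=x^*$, (4.4) gives $\langle h,x-x^*\rangle\ge\lambda\psi(y)+\tau\|h\|^2\ge c\,\phi(x)$ for a constant $c>0$. Thus
$$\|y-x^*\|^2\le\|x-x^*\|^2-2c\,\phi(x)+\|h\|^2.$$
The forward–backward mapping is $2/(4-\lambda L)$-averaged [6], so also
$$\|y-x^*\|^2\le\|x-x^*\|^2-\tau\|h\|^2.$$
Multiplying the former inequality by $\tau$ and adding the latter gives (D1).

(c) *The demicontractive step.* For $w\in F(S)$ we have $P_Sw=\{w\}$. Hence $\|u-w\|^2\le\|x-w\|^2+\theta\|x-u\|^2$, that is,
$$\langle x-u,x-w\rangle\ge\tfrac{1-\theta}2\|x-u\|^2. \tag{4.5}$$
Conversely, a point $w$ satisfying (4.5) for all $x\in H$ and $u\in P_Sx$ is a fixed point, as the choice $x=w$ shows. So $F(S)$ is closed and convex. Put $\phi=d(\cdot,F(S))^2$.

By (4.5), the step decreases $\|x-w\|^2$ by at least $(1-\nu)(\nu-\theta)\|x-u\|^2$. Together with (4.1), this gives (D1). Inequality (4.5) also gives
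$$\|x-u\|\le\tfrac2{1-\theta}\sqrt{\phi(x)},\qquad \langle x-u,z-x\rangle\le\|x-u\|\sqrt{\phi(z)},$$
and these imply (D2). □

**Theorem 4.2** *In the setting above, suppose that the solution set $\Omega$ of (1.2) is nonempty and that (A2), (4.1) and (4.3) hold. One or two of the three families may be empty. Let the weights in (4.2) be nonnegative with total $m_n>0$, and put $\beta_n=b_n/m_n$. Assume that:*

(i) *$b_n\to0$;*

(ii) *each of $\{\eta_n^i\}$, $\{\alpha_n^j\}$, $\{\zeta_n^k\}$ has a positive lower limit, and $\liminf a_n>\theta$ if $K\ge1$;*

(iii) *$(\mathrm V_p)$ holds for some $p\in[1,2)$.*

*If $\sum b_n<\infty$, then $\{x_n\}$ converges weakly to a point of $\Omega$. If $\sum b_n=\infty$, then $\{x_n\}$ converges strongly to $x^*=P_\Omega f(x^*)$.*

*Proof* Since $m_n\to1$, we have $\beta_n\to0$, and the series $\sum\beta_n$ and $\sum b_n$ converge or diverge together.

If $K\ge1$, choose $\nu\in(\theta,\liminf a_n)$, and express each $u_n^k$ through $x_n$ and $\nu x_n+(1-\nu)u_n^k$. The coefficient of $x_n$ becomes $a_n-\frac\nu{1-\nu}\sum_k\zeta_n^k$. It is nonnegative for large $n$, because then $a_n\ge\nu$ and $\sum_k\zeta_n^k\le m_n-a_n\le1-\nu$.

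Thus, for large $n$, (4.2) has the form (3.1). Here $U_nx_n$ is a convex combination of $x_n$ and the steps of Lemma 4.1, and the coefficients of those steps are bounded away from zero. By convexity of $\|\cdot\|^2$, (D1) and (D2) hold at $x_n$ with $\Phi$ equal to the sum of the functions $\phi$. Theorem 3.2 now applies. □

## 5 Examples showing sharpness

Part (b) below uses two devices known from counterexamples to strong convergence: widely separated time scales [1], and turning a vector by many small projections [11].

**Theorem 5.1** *Let $\{\beta_n\}\subset[0,1)$ be any sequence tending to zero. In each case below, there are a separable infinite-dimensional Hilbert space, a mapping $U$ with a unique fixed point $x^*$, and numbers $m_n>0$ for which the sequence (3.1), with $U_n=U$, $f_n\equiv x^*$ and $x_1=x^*$, is unbounded.*

(a) *$U$ is the resolvent of a continuous affine monotone operator, and $V_p(r;\mathbb N)<\infty$ for every $p>1$.*

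(b) *$U=\mathrm{Id}-\nabla F$, where $F$ is convex with a $1$-Lipschitz gradient, and $V_2(r;\mathbb N)<\infty$.*

*Proof* *Step 1. Reduction to finite examples.* A *$(p,M)$-block* consists of a Euclidean space, a unit vector $v$, a positively homogeneous contraction $T$, and real numbers $\tau_0=0,\tau_1,\dots,\tau_N$ with $V_p(\tau;0,N)\le1$, such that
$$Y_0=0,\qquad Y_{n+1}=TY_n+\Delta\tau_n\,v$$
gives $\|Y_N\|>M$. We call the nonzero increments $\Delta\tau_n$ *kicks*.

Suppose that $(H_k,v_k,T_k,\tau^k)$ is a $(p_k,8^k)$-block for each $k\ge1$. Put
$$H=\bigoplus_kH_k,\qquad T=\bigoplus_kT_k,\qquad x^*=\sum_k2^{-k}v_k,\qquad Ux=x^*+T(x-x^*).$$
Then $x^*$ is the only fixed point of $U$. Let $\{\tau_n\}$ consist of copies of $2^{-k}\tau^k$ on successive disjoint intervals, with zeros elsewhere. Put $\rho_n=1-\tau_n\in[\frac12,\frac32]$ and $m_n=\rho_n/\rho_{n+1}$. By homogeneity, $Y_n=\rho_n(x_n-x^*)$ satisfies
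$$Y_{n+1}=(1-\beta_n)TY_n+\Delta\tau_n\,x^*.$$

We place the copies inductively. While $\tau$ stays at zero, the $k$th component of $Y_n$ tends to zero. Also $\beta_n\to0$, and the $k$th copy has a fixed finite length. By continuity, if this copy starts late enough, the $k$th component has norm greater than $4^{-k}8^k=2^k$ at its end. So $\{x_n\}$ is unbounded.

Finally, $V_p(\tau;\mathbb N)\le2\sum_k2^{-k}V_p(\tau^k)$ and $r_n=-\log(1-\tau_n)$. Hence $r$ has finite $p$-variation whenever $p\ge p_k$ for all large $k$.

*Step 2. Proof of (a).* On $\mathbb C=\mathbb R^2$, take $v=1$. For an integer $l\ge4$, let $T$ be multiplication by $(1+\mathrm i\tan(\pi/l))^{-1}$. This is the resolvent of a skew operator of norm at most one, and $T^l=-\cos^l(\pi/l)\,\mathrm{Id}$.

Apply $N$ kicks of size $N^{-1/p}$ with alternating signs, spaced $l$ steps apart. The $p$-variation is one. After the last kick,
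$$|Y|=N^{-1/p}\sum_{j=0}^{N-1}\cos^{jl}(\pi/l)\longrightarrow N^{1-1/p}\qquad(l\to\infty).$$
So $(p,M)$-blocks exist for all $p>1$ and all $M$. Step 1 with $p_k=1+1/k$ proves (a).

*Step 3. Realizing projections by a gradient method.* A *chain* is a finite sequence $0=X_0,X_1,\dots,X_N$ in a Euclidean space in which each move is of one of two kinds:

- a kick, $X_j=X_{j-1}+\delta v$ with $\delta\in\mathbb R$;
- a projection, $X_j=P_{C_j}X_{j-1}$, where $C_j$ is a closed half-space with $0$ on its boundary that contains $X_j,\dots,X_N$.

Given a chain, put
$$g(y)=\frac{\varepsilon_0}2\|y\|^2+\frac12\sum_j\varepsilon_j\,d(y,C_j)^2,$$
where $j$ runs over the projection moves and the coefficients are positive with total $\varepsilon\le1$. Then $g$ is convex and $\nabla g$ is $1$-Lipschitz. Moreover,
$$T=\mathrm{Id}-\nabla g=(1-\varepsilon)\mathrm{Id}+\sum_j\varepsilon_jP_{C_j}$$
is a positively homogeneous contraction. Let $R=\max_j\|X_j\|$.

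We imitate a kick by one iteration, with error at most $R\varepsilon$. We imitate projection $j$ by $n_j$ iterations without kicks. To estimate its error, consider the points
$$y_i=X_j+(1-\varepsilon_j)^i(X_{j-1}-X_j).$$
They lie in every earlier half-space, and $P_{C_j}y_i=X_j$. Hence $\|Ty_i-y_{i+1}\|\le R(\varepsilon_0+\sum_{l>j}\varepsilon_l)$, and so
$$\|T^{n_j}X_{j-1}-X_j\|\le R(1-\varepsilon_j)^{n_j}+n_jR\Big(\varepsilon_0+\sum_{l>j}\varepsilon_l\Big).$$
In increasing order of $j$, choose $\varepsilon_j$ small and then $n_j$ large. Choose $\varepsilon_0$ last. This makes all errors arbitrarily small. Since $T$ is nonexpansive, the final error is at most their sum. Pauses between kicks do not change the variation of $\tau$.

By homogeneity and Step 1, it now suffices to find chains with arbitrarily large final norm whose accumulated kicks have uniformly bounded $2$-variation. The function $F$ in (b) is then the sum of the resulting functions $g_k$, evaluated at the components of $x-x^*$.

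*Step 4. Turning a vector.* Let $y,y'$ be linearly independent with $\langle y,y'\rangle\ge0$. Say that $z$ is *ahead* of the turn from $y$ to $y'$ if
$$\langle y',z\rangle\ge0,\qquad \langle y,y'\rangle\langle y',z\rangle-\|y'\|^2\langle y,z\rangle\ge0. \tag{5.1}$$
These vectors form a convex cone containing $y'$.

Let $e(t)$, $0\le t\le\vartheta\le\pi/2$, be the unit-speed arc of the unit circle from $y/\|y\|$ to $y'/\|y'\|$. Then (5.1) says that $\langle e(\vartheta),z\rangle\ge0$ and $\langle\dot e(\vartheta),z\rangle\ge0$. We have
$$\dot e(t)=\sin(\vartheta-t)\,e(\vartheta)+\cos(\vartheta-t)\,\dot e(\vartheta).$$
So the half-space $C(t)=\{z:\langle\dot e(t),z\rangle\ge0\}$ contains every vector that is ahead. It also contains the rest of the arc. Projecting successively onto $C(\vartheta/l),C(2\vartheta/l),\dots,C(\vartheta)$ carries $y$ to the ray of $y'$. The norm is multiplied by $\cos^l(\vartheta/l)$, which tends to one as $l\to\infty$.

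Consequently, a chain may turn from one ray to another with an arbitrarily small loss of norm, provided that all its later points are ahead of the turn.

*Step 5. Construction of the chain.* Let $v,e_0,\dots,e_N$ be orthonormal. For $1\le i\le N$, put
$$[\xi,\zeta]_i=9(e_0+\dots+e_{i-1})+\xi e_i+(-1)^{i-1}\zeta v,$$
so that $[9,0]_i=[0,0]_{i+1}$. Let
$$\delta_1=2,\qquad \delta_i=\frac1{10\sqrt i\,\log(i+1)}\quad(i\ge2).$$

Stage 1 kicks $0$ to $2v$ and then turns successively to the rays of $[3,2]_1$, $[6,0]_1$ and $[9,0]_1$. We set $\zeta_1=2$. Stage $i\ge2$ passes through the rays of
$$[0,0]_i\xrightarrow{\text{turn}}[3,1]_i\xrightarrow{\text{kick }(-1)^{i-1}\delta_i}[3,\zeta_i]_i\xrightarrow{\text{turn}}[6,0]_i\xrightarrow{\text{turn}}[9,0]_i.$$
We subdivide the turns so finely that the total loss of norm is at most one.

Let $R$ be the norm just before kick $i\ge2$, and let $\ell=\|[3,1]_i\|=\sqrt{81i+10}\le10\sqrt i$. The kick gives $\zeta_i=1+\delta_i\ell/R$ and increases the norm by at least $\delta_i/\ell$. By induction, $R\ge1$ and $1\le\zeta_i\le2$. The final norm is at least
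$$1+\sum_{i=2}^N\frac1{100\,i\log(i+1)},$$
which tends to infinity with $N$. The kicks alternate in sign and decrease in size. Hence the squared $2$-variation of their partial sums is at most $\sum_{i\ge1}\delta_i^2<\infty$.

It remains to check (5.1). Every point on a turn is a nonnegative combination of the two ends, so it suffices to check the later listed vertices. Consider a turn from $[a]_i$ to $[b]_i$, where $a,b\in\mathbb R^2$. The projection of a later vertex onto $\operatorname{span}\{v,e_0,\dots,e_i\}$ is $[c]_i$. Here $c$ is a later vertex of stage $i$, or $c=(9,\zeta)$ with $|\zeta|\le2$. The first expression in (5.1) is $81i+b\cdot c>0$. The second equals
$$81i\,(b-a)\cdot(c-b)+\det(a,b)\det(b,c).$$
There are three cases.

- If $a=(0,0)$ and $b=(3,1)$, the determinant term vanishes. The product $(b-a)\cdot(c-b)$ equals $\zeta_i-1$, $8$ or $17+\zeta$, and so is nonnegative.
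- If $a=(3,\zeta_i)$, $b=(6,0)$ and $c=(9,\zeta)$, the expression is $81i(9-\zeta_i\zeta)-36\zeta_i\zeta\ge405-144>0$.
- If $a=(6,0)$, $b=(9,0)$ and $c=(9,\zeta)$, the expression is zero.

For the initial turn from $v$ to $[3,2]_1$, a later vertex projects to $[\xi,\zeta]_1$ with $\xi\ge3$ and $|\zeta|\le2$. The two expressions in (5.1) are $81+3\xi+2\zeta>0$ and $162+6\xi-90\zeta\ge0$. This completes the proof of (b). □

Part (a) also shows that (4.1) cannot simply be omitted from Theorem 4.2. Indeed, $U=\frac12(\mathrm{Id}+S)$, where $S=2U-\mathrm{Id}$ is single-valued and nonexpansive.

The weights in Theorem 5.1 were constructed together with the mapping. The next example uses one planar problem for a whole class of weights.

**Proposition 5.2** *Let $G$ be the closed convex function on $\mathbb R^2$ given by $G(\xi,\eta)=(\eta-1)^2/(2\xi)$ for $\xi>0$, $G(0,1)=0$, and $G=\infty$ elsewhere. Suppose that $\{r_n\}$ is bounded and $\sum(m_n-1)^2=\infty$. Then the sequence*
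$$x_1=(1,1),\qquad x_{n+1}=m_n(\mathrm{Id}+\partial G)^{-1}x_n$$
*is unbounded.*

*Proof* For $\xi>0$, the optimality conditions show that the resolvent maps $(\xi,\eta)$ to $(\xi+t^2/2,\ \eta-t)$, where $t$ is the unique real solution of $\eta-1=t(1+\xi+t^2/2)$. Writing $x_n=(\xi_n,\eta_n)$, we get
$$e^{-r_{n+1}}\xi_{n+1}=e^{-r_n}\xi_n+\tfrac12e^{-r_n}t_n^2,\qquad \eta_{n+1}=m_n(\eta_n-t_n).$$
If $\{x_n\}$ were bounded, the first identity would give $\{t_n\}\in\ell_2$, and hence $\{\eta_n-1\}\in\ell_2$. The second identity would then give $\{m_n-1\}\in\ell_2$, a contradiction. □

In particular, let $\beta_n\equiv0$ and $m_n=\exp((-1)^nn^{-a})$ with $a>0$. By Theorem 3.2 and Proposition 5.2, the iteration (3.1) converges weakly for all sequences of descent type and all starting points if and only if $a>1/2$.

## 6 Conclusion

For consistent split convex minimization problems, under the weight, stepsize and error bound assumptions of Theorem 4.2, the weights of a Mann or viscosity iteration need not sum to one. Their total may oscillate around one with a nonsummable defect that is much larger than the viscosity parameter. On the scale of the conditions $(\mathrm V_p)$, the exponents that guarantee convergence in every Hilbert space are exactly $1\le p<2$. For resolvents of general maximal monotone operators with a zero, the only such exponent is $p=1$. The condition $(\mathrm V_p)$ is sufficient, and we do not claim that it is necessary for an individual sequence of weights.
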